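# Uniform Spectral Growth in LoRA-Style Matrix Factorization: An Elementary Proof with the Sharp Error Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral gradient flow (SpecGF) is a continuous-time model of the Muon optimizer. The main theorem of Kang et al. (2026) asserts that, in LoRA-style matrix factorization, the square root of every unfinished mode grows at nearly unit speed. We show that this theorem is false with its printed parameters, and we give an elementary, self-contained proof of a sharp corrected form. For initialization scale $\gamma$ and smoothing parameter $\beta$, a mode at distance $e$ from its target has square-root speed $1+O((\gamma^2+\sqrt\beta)/e)$. A matching lower bound shows that the term $\gamma^2/e$ is unavoidable. The main tools are a scalar inequality, the AM–GM inequality and Grönwall's lemma.

## 1 Introduction

Muon (Jordan et al., 2024) orthogonalizes each matrix update, and low-rank adaptation (LoRA; Hu et al., 2022) trains a product $AB$ of two thin matrices. Kang et al. (2026) observed that, when the two are combined, the singular values of $AB$ rise together.

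Their main result (Theorem 5.7, restated as Theorem B.10) concerns smoothed SpecGF for a rank-$r$ target with singular values $\sigma_1>\dots>\sigma_r$. The flow starts from $A=0$ and a Gaussian $B$ of scale $\gamma$. Let $d_i$ be the $i$-th diagonal entry of $AB$ in the singular bases of the target. Take $\beta=O(\varepsilon^3)$ and $\gamma=O(\varepsilon^{1/2})$; their appendix takes $\gamma=\Theta(\varepsilon^{1/2})$. The claim is that, with probability at least $1-e^{-cr}$,

$$
\text{(i)}\quad \frac{d}{dt}\sqrt{d_i}=1+O(\varepsilon^{1/4}),\qquad
\text{(ii)}\quad \Big|\frac{d}{dt}\sqrt{d_i}-\frac{d}{dt}\sqrt{d_j}\Big|=O(\varepsilon^{1/4}) \tag{1}
$$

for all modes at least $\varepsilon$ below their targets. This is asserted from a time $\tau\asymp\sigma_r/(\sigma_1\sqrt r)$ until all modes are within $\varepsilon$ of their targets.

> **Key Question.** *How close to its target does a mode keep unit speed, and can this be read directly from the flow?*

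The printed statement has counterexamples, so we cannot prove it verbatim. Our contributions are the following.

**Sharp Uniform Growth.** We prove (1) for every mode at distance at least $\max\{\varepsilon,\gamma^2\varepsilon^{-1/4}\}$ from its target, provided $\gamma$ is not exponentially small (Corollary 4.9). For $\gamma=O(\varepsilon^{5/8})$, this gives the entire printed conclusion.

**A Direct Proof.** We need no reference trajectory, no Lipschitz constant for the vector field and no concentration inequality. A determinant estimate aligns the factors. Monotonicity of the residual's singular values then handles every mode that has finished.

**Necessity of the Corrections.** The threshold $\gamma^2\varepsilon^{-1/4}$ has the optimal order. At $\gamma=\varepsilon^{1/2}$, both parts of (1) fail by a constant amount. Some lower bound on $\gamma$ is also necessary (Section 4.5).

## 2 Related Works

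**Equal-Rate Dynamics.** The closest work is Kang et al. (2026); our statements about it refer to its February 2026 text. Their proof compares the flow with a diagonal one, and two steps are not uniform in $\varepsilon$. Proposition B.3 absorbs a factor $e^{LT}$, where the Lipschitz constant $L$ is at least of order $\beta^{-1/2}$. Lemma B.8 passes an $O(\gamma)$ perturbation through the orthogonalization at cost $O(\gamma)$, although the relevant singular value can be of order $\varepsilon\ll\gamma$. We adopt their model and square-root coordinates, but use none of their lemmas.

For aligned factors the flow splits into scalar equations; see Vasudeva et al. (2025), Dragutinović et al. (2026), and Sabanayagam and Lucey (2026). We know of no earlier complete proof of a speed estimate from LoRA initialization that covers all saturation times.

**Alignment.** Rhee et al. (2026) derive alignment rates in toy models. For a scalar target they use a conserved angular momentum. The near-symmetry of the matrix $S$ in Section 4.2 is a matrix counterpart of that law.

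**Matrix Perturbation.** Symmetric dilations and residual bounds for eigenvectors are classical (Davis and Kahan, 1970), and (3) below is a smoothed form of standard polar-factor bounds (Barrlund, 1990). Step 1 of Appendix A.5 is motivated by the stability of polar factors under multiplicative perturbations (Li, 1997). Differentiating singular vectors along a factorization flow follows Arora et al. (2019).

## 3 Theoretical Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\sigma_j(M)$ for the $j$-th singular value of $M$, and $e_j$ for a standard basis vector. Let $g(z)=z/\sqrt{z^2+\beta}$. The smoothed orthogonalization

$$\mathcal T_\beta(M)=M(M^\top M+\beta I)^{-1/2}$$

applies $g$ to the singular values of $M$. For $\beta=0$ we take $g=\operatorname{sign}$, so that $\mathcal T_0$ is the polar factor.

### 3.1 Problem Setup

Let $Y\in\mathbb R^{m\times n}$ have rank $r$ and singular values $\sigma_1>\dots>\sigma_r>0$. Put $\sigma_{r+1}=0$ and $\Delta=\min_{j\le r}(\sigma_j-\sigma_{j+1})$. For $A\in\mathbb R^{m\times r}$, $B\in\mathbb R^{r\times n}$ and residual $R=Y-AB$, SpecGF with $\beta>0$ is

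$$
\dot A=\mathcal T_\beta(RB^\top),\qquad \dot B=\mathcal T_\beta(A^\top R),\qquad A(0)=0,\quad B(0)=\gamma N,
$$

where $N$ has independent standard Gaussian entries. The vector field is smooth and $\|\dot A\|,\|\dot B\|\le1$, so there is a unique global solution.

In the singular bases of $Y$, the law of $N$ is unchanged and the last $m-r$ rows of $A$ stay zero. We may therefore take $m=r$ and $Y=[\Sigma,0]$, with $\Sigma=\operatorname{Diag}(\sigma_j)$. Then $d_i=(AB)_{ii}$. Write $B=[Z,W]$ with $Z$ square.

Fix $\tau>0$ and a failure probability $p\in(0,1)$. A square Gaussian matrix is almost surely invertible. Hence, for some $\Lambda=\Lambda(r,n,p)$, with probability at least $1-p$,

$$\|B(0)\|\le\Lambda\gamma,\qquad \sigma_r(Z(0))\ge\gamma/\Lambda.$$

We work on this event, which gives the *speed limit* $\|A\|\le t$ and $\|B\|\le t+\Lambda\gamma$. Our standing assumption is

$$
\eta:=\gamma+\beta^{1/4}\ \text{ is sufficiently small},\qquad \gamma\ge\exp\big(-\beta^{-1/(9r)}\big). \tag{2}
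$$

Constants, including those in $O$, $\lesssim$ and $\asymp$, may depend on $\Sigma,r,n,\tau,p$. They never depend on $\gamma,\beta,\varepsilon$ or $t$. The constants of Kang et al. also depend on the target and the dimensions.

## 4 Uniform Growth of Singular Values

The argument has three parts, with full proofs in Appendix A.

- **Alignment.** At a small fixed time, the factors are aligned up to $O(\eta)$.
- **Away from the target.** Each mode preserves its own alignment, whatever the other modes do.
- **Near the target.** At distance $\rho$ from the target, the residual's singular vectors have turned by at most $O(\eta/\sqrt\rho)$. The loss of speed is quadratic in this angle.

### 4.1 Two Elementary Facts

For a matrix $T$ with $\|T\|\le1$, define

$$q_T(x,y)=\big(|x|^2+|y|^2-2x^\top Ty\big)^{1/2}.$$

This is a seminorm in the pair $(x,y)$, because the quadratic form is nonnegative. Expanding squares gives

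$$\max\{|Ty-x|,\ |T^\top x-y|\}\le q_T(x,y)\le|x|+|y|.$$

**Lemma 4.1 (Approximate singular pairs).** *Let $\beta\ge0$, $\lambda>0$ and $T=\mathcal T_\beta(M)$. For all $x,y$,*

$$\lambda\,q_T(x,y)\le3\big(|My-\lambda x|+|M^\top x-\lambda y|+\sqrt\beta\,(|x|+|y|)\big).$$

*In particular, if $M_0$ has full rank and least singular value $\lambda$, then*

$$\|\mathcal T_\beta(M)-\mathcal T_0(M_0)\|\lesssim(\|M-M_0\|+\sqrt\beta)/\lambda. \tag{3}$$

The first bound assumes nothing about the rest of the spectrum of $M$. This lets us treat one mode at a time.

**Lemma 4.2 (Monotone residual).** *Every singular value of $R(t)$ is nonincreasing.*

### 4.2 Alignment from Small Initialization

Put $G_1=RB^\top$, $G_2=R^\top A$ and $H_l=(G_l^\top G_l+\beta I)^{-1/2}$. Then $\dot A=G_1H_1$ and $\dot B^\top=G_2H_2$. The matrix $S=A^\top RB^\top$ satisfies

$$
\dot S=F+A^\top\dot RB^\top,\qquad F:=H_1G_1^\top G_1+H_2G_2^\top G_2\succeq0. \tag{4}
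$$

The last term of $\dot S$ is cubic in the size of the factors. Early in training, $S$ is therefore close to the symmetric matrix $P(t)=\int_0^tF$.

**Lemma 4.3 (Initial growth).** *There are constants $t_*,c>0$ such that $P(t)\succeq ct^2I$ and $W(t)=O(\gamma)$ for $3\eta\le t\le t_*$.*

AM–GM then shows that the determinant grows almost as fast as the speed limit permits. This forces every singular value of each factor to be close to $t$.

**Proposition 4.4 (Alignment).** *There are a constant $t_0\in(0,\tau]$ with $t_0^2\le\Delta/4$ and an orthogonal matrix $\Omega$ such that*

$$A(t_0)=t_0\Omega+O(\eta),\qquad B(t_0)=t_0[\Omega^\top,0]+O(\eta).$$

The substitution $(A,B)\mapsto(A\Omega^\top,\Omega B)$ preserves the flow and the product. From here on we take $\Omega=I$.

### 4.3 Square-Root Dynamics

**Key Quantities.** Let $R=\sum_{j=1}^r\rho_ju_jv_j^\top$ be an SVD with $\rho_1\ge\dots\ge\rho_r$, and put $\rho_{r+1}=0$. We measure the errors in position, velocity and residual direction of mode $j$ by

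$$
\begin{aligned}
a_j&=|Ae_j-te_j|+|A^\top e_j-te_j|+|Be_j-te_j|+|B^\top e_j-te_j|,\\
w_j&=(2-\dot A_{jj}-\dot B_{jj})^{1/2},\\
\theta_j&=|u_j-e_j|+|v_j-e_j|.
\end{aligned}
$$

The common sign of $(u_j,v_j)$ is chosen to minimize $\theta_j$. Since $2w_j^2=q_{\dot A}(e_j,e_j)^2+q_{\dot B}(e_j,e_j)^2$, the $j$-th rows and columns of $\dot A$ and $\dot B$ equal $e_j+O(w_j)$. In particular, $\dot a_j\lesssim w_j$ almost everywhere.

**Lemma 4.5 (Away from the target).** *Suppose $t\ge t_0$, $l\le r$ and $\rho_{l+1}(t)\le\sigma_l-t^2-\Delta/2$. Then, at time $t$ and for all $j\le l$,*

$$a_j+w_j+\theta_j+|\rho_j-(\sigma_j-t^2)|\lesssim\eta.$$

**Proposition 4.6 (Near the target).** *There are times $t_0=T_{r+1}<T_r<\dots<T_1$, with $T_k^2\le\sigma_k+\Delta/4$, such that for each $k\le r$:*

- *on $[t_0,T_k]$, we have $a_k\lesssim\eta$ and $\theta_k+w_k\lesssim\eta/\sqrt{\rho_k}$;*
- *on $[T_k,\infty)$, we have $\rho_k\lesssim\eta^2$.*

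**Lemma 4.7 (Square-root speed).** *On $[t_0,T_i]$,*

$$\frac{d}{dt}\sqrt{d_i}=1-\tfrac12w_i^2+O(\eta^2+\eta w_i).$$

### 4.4 Main Result: Uniform Growth

**Theorem 4.8 (Uniform growth).** *There is a constant $C$ such that, under (2) and with probability at least $1-p$, the following hold for all $t\ge\tau$.*

*(a) Every mode with $|\sigma_i-d_i(t)|\ge C\eta^2$ satisfies*

$$\Big|\frac{d}{dt}\sqrt{d_i(t)}-1\Big|\le\frac{C\eta^2}{|\sigma_i-d_i(t)|}.$$

*(b) The product satisfies $\big\|A(t)B(t)-[\operatorname{Diag}(\min\{t^2,\sigma_j\}),0]\big\|\le C\eta$.*

*Proof.* Proposition 4.6 gives $\rho_j\theta_j^2\lesssim\eta^2$ for all $j$ and all $t\ge t_0$. For $j\ne i$ we have $|(u_j)_i(v_j)_i|\le\theta_j^2$. Since $u_i,v_i$ are unit vectors, $(u_i)_i(v_i)_i=1+O(\theta_i^2)$. Therefore

$$\sigma_i-d_i=\sum_j\rho_j(u_j)_i(v_j)_i=\rho_i+O(\eta^2). \tag{5}$$

If $|\sigma_i-d_i|\ge C\eta^2$ with $C$ large, it follows that $t\le T_i$ and $\rho_i\asymp\sigma_i-d_i$. Lemma 4.7 and the bound $w_i\lesssim\eta/\sqrt{\rho_i}$ give (a).

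Next, $\rho_j\theta_j\lesssim\eta$, so $R=[\operatorname{Diag}(\rho_j),0]+O(\eta)$. Up to time $T_j$ we have $d_j=t^2+O(\eta)$, and (5) gives $\rho_j=\sigma_j-t^2+O(\eta)$. In particular, $T_j^2=\sigma_j+O(\eta)$. Thus $\rho_j=\max\{\sigma_j-t^2,0\}+O(\eta)$ for all $t\ge t_0$, which proves (b). ∎

**Corollary 4.9 (Corrected form of Theorem 5.7 of Kang et al.).** *Let $\varepsilon$ be small, $\beta=O(\varepsilon^3)$, and $\exp(-\varepsilon^{-1/(4r)})\le\gamma=O(\varepsilon^{1/2})$. With probability at least $1-e^{-r}$, both parts of (1) hold for all $t\ge\tau$ and all modes with*

$$|\sigma_i-d_i(t)|\ge\max\{\varepsilon,\gamma^2\varepsilon^{-1/4}\}.$$

*If $\gamma=O(\varepsilon^{5/8})$, they hold for all modes with $|\sigma_i-d_i(t)|\ge\varepsilon$.*

*Proof.* Take $p=e^{-r}$. Condition (2) holds, and $\eta^2\lesssim\gamma^2+\varepsilon^{3/2}$. In both cases $\eta^2/|\sigma_i-d_i|\lesssim\varepsilon^{1/4}$, so Theorem 4.8(a) gives (i). The triangle inequality gives (ii). ∎

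**Implication.** By (b) and Weyl's inequality, $\sigma_i(AB)=\min\{t^2,\sigma_i\}+O(\eta)$. Mode $i$ finishes at time $\sqrt{\sigma_i}+O(\eta)$, so the smallest target is reached first.

### 4.5 The Corrections Are Necessary

As a mode nears its target, the residual along that mode shrinks faster than the residual caused by $W$. Orthogonalization then spends a growing share of the update on removing $W$. Appendix B makes this precise.

**Proposition 4.10 (Matching lower bound).** *Let $n\ge2r$ and $\beta\le\gamma^4$, with $\gamma$ small. There are constants $c',C'>0$ such that the following holds with probability at least $1-p$. Whenever $t\ge\tau$ and $C'\gamma^2\le\sigma_r-d_r(t)\le c'$,*

$$1-\frac{d}{dt}\sqrt{d_r(t)}\ \ge\ \frac{c'\gamma^2}{\sigma_r-d_r(t)}.$$

*If $r\ge2$, then at these times $\sigma_1-d_1\gtrsim1$ and $\frac{d}{dt}\sqrt{d_1}=1+O(\gamma^2)$.*

**Counterexample to the Printed Statement.** Let $r\ge2$, $n\ge2r$ and $\tau^2<\sigma_r$. One example is $\Sigma=\operatorname{Diag}(2,1)$, $n=4$ and $\tau=\sigma_r/(\sigma_1\sqrt r)$. Take $\gamma=\varepsilon^{1/2}$ and $\beta=\varepsilon^3$.

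The gap $\sigma_r-d_r$ is of order one at time $\tau$ and is $O(\gamma^2)$ at time $T_r$. Enlarging $C'>1$ if needed, consider the first time it equals $C'\varepsilon$. This time precedes termination, and modes $1$ and $r$ are both more than $\varepsilon$ below their targets. Mode $r$ has speed at most $1-c'/C'$, while mode $1$ has speed $1+O(\varepsilon)$. Since $p$ is arbitrary, both parts of (1) fail with probability tending to one as $\varepsilon\to0$.

**Optimality of the Threshold.** In the same setting, suppose $\gamma=O(\varepsilon^{1/2})$ and $\varepsilon\le\ell=o(\gamma^2\varepsilon^{-1/4})$. Then $\beta\le\gamma^4$. At the gap $\max\{2\ell,C'\gamma^2\}$, the speed error is at least of order $\min\{1,\gamma^2/\ell\}\gg\varepsilon^{1/4}$. Hence neither the threshold nor the exponent $5/8$ in Corollary 4.9 can be improved.

**Very Small Initialization.** We have $\|\mathcal T_\beta(M)\|\le\|M\|/\sqrt\beta$ and $\|R\|\le\sigma_1$. Thus $\|A\|+\|B\|\le\gamma\|N\|e^{\sigma_1t/\sqrt\beta}$. For $\beta=\varepsilon^3$ and $\gamma=\exp(-\varepsilon^{-2})$, every $d_i$ is $o(1)$ throughout $[\tau,\tau+1]$, which contradicts (i). So a lower bound on $\gamma$ cannot be omitted.

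## 5 Conclusion

Equal-rate growth from LoRA initialization holds with error $O((\gamma^2+\sqrt\beta)/e)$ at distance $e$ from the target, and the dependence on $\gamma$ is optimal. This confirms the phenomenon found by Kang et al. and corrects its range of validity. Like their main theorem, our result concerns $r=\operatorname{rank}Y$ and distinct singular values. We have not optimized the dependence on dimension or the exponentially small lower bound in (2).

## Appendix A. Proofs for Uniform Growth

### A.1 The Two Elementary Facts

*Proof of Lemma 4.1.* Let $\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ and $\xi=(x,y)$. Since $g$ is odd, $\widehat T=g(\widehat M)$. Hence $q_T(x,y)^2=\xi^\top(I-g(\widehat M))\xi$. For every real $z$,

$$\lambda^2(1-g(z))\le8(z-\lambda)^2+2\beta.$$

Indeed, use $1-g\le2$ when $z\le\lambda/2$, and $1-g\le\beta/(2z^2)$ otherwise. The spectral theorem gives

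$$\lambda^2q_T(x,y)^2\le8|(\widehat M-\lambda I)\xi|^2+2\beta|\xi|^2,$$

which implies the first claim. For (3), apply it to each singular triple of $M_0$. Either the left or the right singular vectors form a basis. ∎

*Proof of Lemma 4.2.* We have $\dot R=-\Gamma R-R\Gamma'$, where $\Gamma=AH_2A^\top$ and $\Gamma'=B^\top H_1B$ are positive semidefinite. Fix $t_1$, and solve $\dot\Phi_1=-\Gamma\Phi_1$ and $\dot\Phi_2=-\Phi_2\Gamma'$ starting from the identity at $t_1$. For $t\ge t_1$, both solutions are contractions and $R(t)=\Phi_1R(t_1)\Phi_2$. ∎

### A.2 Initial Growth

Let $z_1,\dots,z_{2r}$ be the singular values of $G_1$ and $G_2$ together. Since $A$ is square and $S=A^\top G_1$,

$$\prod_jz_j=|\det S|\,\det(RR^\top)^{1/2}. \tag{6}$$

For $Q\succ0$, apply AM–GM to the $2r$ eigenvalues of the two matrices $Q^{-1/2}H_lG_l^\top G_lQ^{-1/2}$. This gives

$$\frac{\operatorname{tr}(Q^{-1}F)}{2r}\ge\frac{\big(\prod_jz_jg(z_j)\big)^{1/(2r)}}{(\det Q)^{1/r}}. \tag{7}$$

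*Proof of Lemma 4.3.* Write $\bar t=t+\eta$. Choose $t_*\le1$ small enough that the speed limit gives $\sigma_r(\Sigma-AZ)\ge\sigma_r/2$ on $[0,t_*]$.

Then $|Ax|\lesssim|G_2x|$ for all $x$, so $\|AH_2\|\lesssim1$. The last $n-r$ columns of the equation for $B$ read

$$\dot W=-H_2A^\top AW. \tag{8}$$

Thus $W$ and $\dot W$ are $O(\gamma)$.

**Step 1: a first lower bound.** Let $h=\max\{\gamma,\sqrt\beta\}$. While $\|A\|+\|B-B(0)\|\le\gamma/(2\Lambda)$, both speeds are $O(\gamma/h)$. This condition therefore lasts for a time at least $ch$. During that time $\sigma_r(G_1)\gtrsim\gamma$, so $F\succeq c(\gamma^2/h)I$. Since $P$ is nondecreasing and $h,t\le1$,

$$P(t)\succeq c\gamma^2tI\qquad(0\le t\le t_*).$$

**Step 2: comparing $S$ with $P$.** We have

$$\dot RB^\top=-(\dot AZ+A\dot Z)Z^\top+O(\gamma^2),\qquad G_1=(\Sigma-AZ)Z^\top+O(\gamma^2).$$

Consequently $|\dot RB^\top y|\lesssim\bar t\,|G_1y|+\gamma^2|y|$. Also $|Ax|\lesssim\min\{|G_2x|,t|x|\}$. Since $H_l\succeq cI/\bar t$, we have $|G_lx|^2\lesssim\bar t\,x^\top Fx$. Integrating (4) and applying Cauchy–Schwarz gives

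$$|x^\top(S-P)y|\lesssim\bar t^{\,2}(x^\top Px)^{1/2}(y^\top Py)^{1/2}+t^2\gamma^2|x||y|.$$

By Step 1, $P^{-1/2}SP^{-1/2}=I+O(\bar t)$. After decreasing $t_*$, we obtain $\det S\asymp\det P$.

**Step 3: growth of the determinant.** Put $D=(\det P)^{1/(2r)}$. Equation (6) gives $\prod_jz_j\asymp D^{2r}$. Then (7) with $Q=P$ gives $\dot D\gtrsim(\prod_jg(z_j))^{1/(2r)}$.

For $t\ge\eta$, all $z_j$ are $O(t)$. If they are all at least $\sqrt\beta$, then $\prod_jg(z_j)\gtrsim1$. Otherwise,

$$\prod_jg(z_j)\gtrsim\frac{D^{2r}}{\sqrt\beta\,t^{2r-1}}\ge\beta^{-1/4}(D/t)^{2r}.$$

With $\omega=\beta^{-1/(8r)}$ and $\zeta=D/t$, we conclude that $\dot D\ge c\min\{1,\omega\zeta\}$. Since $\omega$ is large,

$$t\dot\zeta\ge c\omega\zeta/2\qquad\text{whenever }\zeta\le1/\omega.$$

Step 1 and (2) give $\zeta(\eta)\gtrsim\gamma\ge\exp(-\omega^{8/9})$. As $2^{c\omega/2}\exp(-\omega^{8/9})\to\infty$, the ratio $\zeta$ reaches $1/\omega$ by time $2\eta$ and never falls below it again.

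Thus $\dot D\ge c$ on $[2\eta,t_*]$, and $D\gtrsim t$ on $[3\eta,t_*]$. On the latter interval $\|P\|\lesssim t^2$, so every eigenvalue of $P$ is of order $t^2$. ∎

### A.3 Alignment

*Proof of Proposition 4.4.* Let $t_0\le\min\{t_*,\tau,\sqrt\Delta/2\}$ be small. The constants in this proof do not depend on $t_0$. Define

$$\mu(t)=\min_{\Omega\text{ orthogonal}}\big(\|A-t\Omega\|+\|B-t[\Omega^\top,0]\|\big),\qquad \delta=\eta+\max_{t\le t_0}\mu(t).$$

The speed limit gives $\mu(t)\lesssim t+\eta$. It suffices to show that $\delta\lesssim\eta+t_0^2\delta$.

**Step 1: $S$ is nearly symmetric.** Let $3\eta\le t\le t_0$, let $\Omega$ attain $\mu(t)$, and put $\Sigma_t=\Sigma-t^2I$. Then

$$R=[\Sigma_t,0]+O(t\delta),\qquad S=t^2\Omega^\top\Sigma_t\Omega+O(t\delta),$$

$$RB^\top=t\Sigma_t\Omega+O(\delta),\qquad A^\top R=t[\Omega^\top\Sigma_t,0]+O(\delta).$$

By (3), $\dot A=\Omega+O(\delta/t)$ and $\dot B=[\Omega^\top,0]+O(\delta/t)$. Hence

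$$A^\top\dot RB^\top=-2t^3I+O(t^2\delta).$$

For $t\le3\eta$, the left side is $O(\eta^3)$. Integrating (4), we get

$$Q:=P-\tfrac12t^4I=S+O(t^3\delta).$$

The matrix $Q$ is symmetric. By Lemma 4.3, its eigenvalues are positive and of order $t^2$ when $t_0$ is small.

**Step 2: the determinant grows at full speed.** Step 1 yields

$$\det S=(1+O(t\delta))\det Q,\qquad \det(RR^\top)^{1/2}=(1+O(t\delta))\det\Sigma_t,$$

$$Q^{-1}=t^{-2}\Omega^\top\Sigma_t^{-1}\Omega+O(\delta/t^3).$$

Set $f=(\det Q/\det\Sigma_t)^{1/(2r)}\asymp t$. Then

$$2r\,\dot f/f=\operatorname{tr}(Q^{-1}F)-2t^3\operatorname{tr}Q^{-1}+2t\operatorname{tr}\Sigma_t^{-1}=\operatorname{tr}(Q^{-1}F)+O(\delta).$$

Each $z_j$ is $O(t)$, and their product is of order $t^{2r}$ by (6). So $z_j\asymp t$ and $g(z_j)\ge1-C\beta/t^2$. Equations (6) and (7) now give

$$\dot f\ge1-Ct\delta-C\beta/t^2.$$

Integrating from $3\eta$ shows that $f\ge t-C\nu$, where $\nu=\eta+t^2\delta$.

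**Step 3: the factors are aligned.** By Cauchy–Binet and Cauchy–Schwarz,

$$|\det S|\le|\det A|\,\det(RR^\top)^{1/2}\det(BB^\top)^{1/2}.$$

The $2r$ singular values of $A$ and $B$ thus have geometric mean, and hence arithmetic mean, at least $t-C\nu$. Each is at most $t+\Lambda\gamma$. So all of them equal $t+O(\nu)$.

Since $W=O(\gamma)$, there are orthogonal $\Omega_1,\Omega_2$ with $A=t\Omega_1+O(\nu)$ and $B=t[\Omega_2^\top,0]+O(\nu)$. Substituting into $S=A^\top\Sigma Z^\top-A^\top ABB^\top$ gives

$$\Omega_1^\top\Sigma\Omega_2=t^{-2}Q+t^2I+O(\nu/t).$$

The left side has polar factor $\Omega_1^\top\Omega_2$, while $t^{-2}Q+t^2I\succeq cI$ has polar factor $I$. By (3) with $\beta=0$, we get $\Omega_2=\Omega_1+O(\nu/t)$.

Therefore $\mu(t)\lesssim\nu$. Since $\mu(t)\lesssim\eta$ for $t\le3\eta$, we obtain $\delta\lesssim\eta+t_0^2\delta$. Fixing $t_0$ small gives $\delta\lesssim\eta$. ∎

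### A.4 Away from the Target

In A.4–A.6, time stays in $[t_0,\sqrt{2\sigma_1}]$. Thus $t\asymp1$, and $A,B,R,\dot R$ are $O(1)$.

*Proof of Lemma 4.5.* Fix $j\le l$. Up to the given time, $\lambda=t(\sigma_j-t^2)\gtrsim1$. The matrices $RB^\top$ and $A^\top R$, and their transposes, send $e_j$ to $\lambda e_j+O(a_j)$. Lemma 4.1 gives

$$\dot a_j\lesssim w_j\lesssim a_j+\sqrt\beta.$$

Since $a_j(t_0)\lesssim\eta$, Grönwall's lemma gives $a_j+w_j\lesssim\eta$.

It follows that $\xi=(e_j,e_j)$ satisfies $|(\widehat R-(\sigma_j-t^2)I)\xi|\lesssim\eta$. So $R$ has a singular value within $O(\eta)$ of each number $\sigma_j-t^2$ with $j\le l$. These numbers are $\Delta$-separated and exceed $\rho_{l+1}$ by at least $\Delta/2$. The corresponding singular values must therefore be $\rho_1,\dots,\rho_l$.

Each of these is at distance at least $\Delta/3$ from the rest of the spectrum of $\widehat R$. Expanding $\xi$ in an eigenbasis gives $\theta_j\lesssim\eta$. ∎

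### A.5 Near the Target

*Proof of Proposition 4.6.* We use downward induction on $k$. Given $T_{k+1}$, we construct $T_k$ and prove the required bounds on $[T_{k+1},T_k]$ for all modes $j\le k$. By induction, $\rho_{k+1}\lesssim\eta^2$ from time $T_{k+1}$ on. Drop the subscript $k$ from $\rho,u,v,a,w,\theta$.

Lemma 4.5 applies at $T_{k+1}$ with $l=k$. For a large constant $L$ and a much larger constant $K$, consider the maximal interval starting at $T_{k+1}$ on which

$$\rho\ge K\eta^2,\qquad |\rho-(\sigma_k-t^2)|\le\Delta/4,\qquad a+\sqrt\rho\,\theta\le L\eta. \tag{9}$$

All three inequalities are strict initially. Until $L$ and $K$ are fixed, implied constants do not depend on them, and $\eta$ is small in terms of both.

On this interval $t^2\le\sigma_k+\Delta/4$. If $k>1$, Lemma 4.5 applies with $l=k-1$ and gives $a_j+w_j+\theta_j\lesssim\eta$ for $j<k$. In the spectrum of $\widehat R$, each $\rho_j$ with $j<k$ has gap $\gtrsim1$, and $\rho$ has gap $\gtrsim\rho$. Their singular vectors are therefore smooth. Differentiating the eigenvector equations gives

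$$|\dot u_j|+|\dot v_j|\lesssim1\quad(j<k),\qquad |\dot u|+|\dot v|\lesssim1/\rho. \tag{10}$$

We collect the errors in

$$E=\eta+a+\theta^2+\eta^2/\rho.$$

By (9), $E\lesssim L\eta+L^2/K$, which we can make as small as we wish.

**Step 1: the velocities.** Let $U=[u_1,\dots,u_k]$. For $j<k$ we have $AA^\top u_j=t^2u_j+O(\eta)$. Since $(AA^\top-t^2I)e_k=O(a)$, we also have $u^\top(AA^\top-t^2I)u=O(a+\theta^2)$. Thus $U^\top AA^\top U=t^2I+O(E)$. Define

$$x=tA^\top U(U^\top AA^\top U)^{-1}e_k=A^\top u/t+O(E).$$

Then $U^\top Ax=te_k$, so the larger singular values do not contribute to $R^\top Ax$. We obtain

$$R^\top Ax=t\rho v+O(\rho_{k+1}),\qquad A^\top Rv=t\rho x+O(\rho E).$$

Lemma 4.1 with $\lambda=t\rho$ gives $q_{\dot B}(x,v)\lesssim E$. Exchanging $(A,R,u_j)$ with $(B^\top,R^\top,v_j)$ gives $q_{\dot A}(u,Bv/t)\lesssim E$. The seminorm properties now yield $w\lesssim\theta+E$ and

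$$
\begin{aligned}
\dot Bv&=A^\top u/t+O(E),&\qquad \dot B^\top A^\top u&=tv+O(E),\\
\dot A^\top u&=Bv/t+O(E),& \dot ABv&=tu+O(E).
\end{aligned} \tag{11}
$$

Since $\dot R=-\dot AB-A\dot B$ and $\dot\rho=u^\top\dot Rv$, it follows that

$$
\begin{aligned}
\dot Rv&=-tu-AA^\top u/t+O(E),\\
\dot R^\top u&=-tv-B^\top Bv/t+O(E),\\
\dot\rho&=-2t+O(E).
\end{aligned} \tag{12}
$$

**Step 2: the angle.** Let $\Pi$ set the first $k$ coordinates of a vector to zero, and put $\varphi=|\Pi u|+|\Pi v|\le\theta$. Orthogonality to $u_j,v_j$ for $j<k$ shows that the first $k-1$ coordinates of $u,v$ are $O(\eta)$. Their $k$-th coordinates are positive because $\theta\le L/\sqrt K<1$. Hence $\theta\lesssim\varphi+\eta$.

We differentiate $\rho\Pi u=\Pi Rv$. The term involving $\dot v$ is

$$\Pi R\dot v=\sum_{j\ne k}\rho_j(v_j^\top\dot v)\Pi u_j=O(E).$$

For $j<k$, this uses $|\Pi u_j|\lesssim\eta$ and $v_j^\top\dot v=-\dot v_j^\top v=O(1)$. For $j>k$, it uses $\rho_j\lesssim\eta^2$ and (10). Moreover, $\Pi AA^\top(I-\Pi)=O(\eta+a)$. Thus (12) gives

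$$\frac{d}{dt}(\rho\Pi u)=-\big(tI+\Pi AA^\top\Pi/t\big)\Pi u+O(E).$$

The same equation holds for $v$, with $B^\top B$ in place of $AA^\top$. Both matrices are positive semidefinite, so $\frac{d}{dt}(\rho\varphi)\le-t\varphi+CE$ almost everywhere. Because $\dot\rho=-2t+O(E)$, the leading terms cancel in

$$\frac{d}{dt}(\sqrt\rho\,\varphi)=\frac{\frac{d}{dt}(\rho\varphi)-\frac12\dot\rho\varphi}{\sqrt\rho}\le\frac{CE}{\sqrt\rho}. \tag{13}$$

**Step 3: closing the estimate.** Let $\Psi=\eta+a+\sqrt\rho\,\varphi$, which is $O(\eta)$ initially. We have $\theta\lesssim\Psi/\sqrt\rho$ and $E\le\Psi+2L^2\eta^2/\rho$. Combining $\dot a\lesssim\theta+E$ with (13) gives

$$\dot\Psi\lesssim\rho^{-1/2}\Psi+L^2\eta^2\rho^{-3/2}.$$

Since $-\dot\rho\asymp1$ and $\rho\ge K\eta^2$,

$$\int\rho^{-1/2}dt\lesssim1,\qquad \int\rho^{-3/2}dt\lesssim\frac1{\sqrt K\,\eta}.$$

Grönwall's lemma gives $\Psi\lesssim\eta(1+L^2/\sqrt K)$. For $K\ge L^4$, we conclude that $a+\sqrt\rho\,\theta\le C_1\eta$, with $C_1$ independent of $L$ and $K$.

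Fix $L\ge2C_1$, and then take $K$ large. Integrating $\dot\rho=-2t+O(E)$ gives $|\rho-(\sigma_k-t^2)|\le\Delta/8$. The last two inequalities in (9) therefore stay strict. The interval is bounded, so it ends at a time $T_k$ with $\rho(T_k)=K\eta^2$.

Up to that time, $a\lesssim\eta$ and $\theta+w\lesssim\theta+E\lesssim\eta/\sqrt\rho$. Afterwards, Lemma 4.2 gives $\rho\le K\eta^2$. ∎

### A.6 Square-Root Speed

*Proof of Lemma 4.7.* The off-diagonal entries in row and column $i$ are $O(\eta)$ for $A,B$, and $O(w_i)$ for $\dot A,\dot B$. Also $A_{ii},B_{ii}=t+O(\eta)$. Hence $d_i=A_{ii}B_{ii}+O(\eta^2)$, and

$$2\sqrt{d_i}=A_{ii}+B_{ii}+O(\eta^2).$$

The numbers $1-\dot A_{ii}$ and $1-\dot B_{ii}$ are nonnegative and sum to $w_i^2\le4$. Therefore

$$\dot d_i=\dot A_{ii}B_{ii}+A_{ii}\dot B_{ii}+O(\eta w_i)=A_{ii}+B_{ii}-tw_i^2+O(\eta w_i).$$

Dividing by $2\sqrt{d_i}$ proves the claim. ∎

## Appendix B. Proof of the Lower Bound

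*Proof of Proposition 4.10.* Since $\beta\le\gamma^4$, condition (2) holds and $\eta\asymp\gamma$. As $n-r\ge r$, we may enlarge $\Lambda$ so that our event also includes $\sigma_r(W(0))\ge\gamma/\Lambda$. We use the notation of A.5 with $k=r$. On $[t_0,T_r]$ we now know that $E\lesssim\gamma+\gamma^2/\rho$.

**Step 1: $W$ decays slowly.** By (8) and Liouville's formula,

$$\det(WW^\top)^{1/2}\gtrsim\gamma^r\exp\Big(-\int_0^t\operatorname{tr}\Gamma\Big),\qquad \Gamma=AH_2A^\top.$$

Since $\Gamma R=A\dot B$, we have $\operatorname{tr}\Gamma=\sum_ju_j^\top A\dot Bv_j/\rho_j$. Up to time $T_r$, the terms with $j<r$ or $t\le t_0$ are $O(1)$. By (11) and (12), the remaining term is

$$\frac{t+O(E)}{\rho}=-\frac{\dot\rho}{2\rho}+O(E/\rho).$$

As $-\dot\rho\asymp1$ and $\rho\gtrsim\gamma^2$, we have $\int(E/\rho)\,dt\lesssim\gamma\log(1/\gamma)+1\lesssim1$. Thus $\det(WW^\top)^{1/2}\gtrsim\gamma^r\sqrt\rho$ on $[t_0,T_r]$. On this interval $\|W\|\lesssim\sum_ja_j\lesssim\gamma$, so

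$$\sigma_r(W)\gtrsim\gamma\sqrt\rho.$$

**Step 2: the update turns away from the mode.** For $k=r$ we have $\Pi u=0$. Hence $u=e_r+O(\gamma)$ and $A^\top u=te_r+O(\gamma)$. From $\rho v=R^\top u$ we get

$$\rho|\Pi v|=|W^\top A^\top u|\gtrsim\gamma\sqrt\rho.$$

Equation (11) gives $\dot B^\top e_r=v+O(E)$. Therefore

$$\sqrt2\,w_r\ge|\Pi\dot B^\top e_r|\ge\frac{c\gamma}{\sqrt\rho}-C\Big(\gamma+\frac{\gamma^2}{\rho}\Big).$$

Suppose $C'\gamma^2\le\sigma_r-d_r\le c'$, with $C'$ large and $c'$ small. By (5), $t\le T_r$ and $\rho\asymp\sigma_r-d_r$. The first term on the right then dominates, so $w_r\gtrsim\gamma/\sqrt\rho$. Lemma 4.7 gives

$$1-\frac{d}{dt}\sqrt{d_r}\ge\tfrac14w_r^2\gtrsim\frac{\gamma^2}{\sigma_r-d_r}.$$

Finally, if $r\ge2$, then $t\le T_r$ implies $\sigma_1-d_1\gtrsim1$. Theorem 4.8(a) then gives $\frac{d}{dt}\sqrt{d_1}=1+O(\gamma^2)$. ∎
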